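# Optimal Rates for Estimating the Error Autocorrelation Matrix and Its Inverse in a Semiparametric Model for fMRI Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Semiparametric tests for brain activation require an estimate of the autocorrelation matrix $\mathbf R$ of the fMRI noise. For linear or $g$-dependent errors with four moments and dependence range $g$, Guo and Zhang (2015) obtained the $L_\infty$ rate $g^7/n^{1/2}$ and asked for the optimal rates for $\mathbf R$ and $\mathbf R^{-1}$. We determine these rates, using new difference-based estimates and matching lower bounds. For $g$-dependent errors with $2\le g\le n^{1/3}$, the minimax rate for $\mathbf R$ is $g^{3/2}/n^{1/2}$. If the spectral density is bounded above and away from zero, the rate for $\mathbf R^{-1}$ is larger by exactly a factor of order $\log g$. For linear errors with coefficient decay exponent $\alpha>4$ and $2\le g\le n^{1/2}$, the rate for $\mathbf R$ is $\kappa(g/n)^{1/2}$, where $\kappa\asymp\max(g,n^{1/(2\alpha)})$. Under the same spectral bounds, it is $\kappa/n^{1/2}$ for both matrices. For $g$-dependent errors with $g^3=o(n)$, a data-driven banding rule attains the optimal rates in probability.

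*Key words and phrases:* Banding, difference-based method, fMRI, minimax rate, Toeplitz matrix, Wiener–Hopf factorization.

## 1. Introduction

The signal recorded at a voxel in functional magnetic resonance imaging (fMRI) combines a response to the stimuli, a slow drift, and serially correlated noise. Zhang and Yu (2008) modeled the drift nonparametrically and tested for activation by generalized least squares. Their theory requires an estimate of $\mathbf R^{-1}$, the inverse of the $n\times n$ noise autocorrelation matrix, that converges in mean square under the matrix $L_\infty$ norm.

Guo and Zhang (2015) studied this requirement for two classes of errors whose dependence range $g=g_n$ may grow: linear processes and $g$-dependent processes. Their banded estimate of $\mathbf R$ has error $O_P(g^7/n^{1/2})$ when $g^{14}=o(n)$, subject to a further tail condition in the linear case. They left the optimal rates for $\mathbf R$ and $\mathbf R^{-1}$ as an open problem.

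Most related work concerns the spectral norm. Xiao and Wu (2012) obtained sharp bounds for banding, and Cai, Ren, and Zhou (2013) found minimax rates for Toeplitz covariance matrices. Klockmann and Krivobokova (2024) gave optimal positive-definite estimates, and Huang, Ing, and Tsay (2026) attained the optimal rates adaptively, including for the inverse. Cai and Zhou (2012) treated the $L_\infty$ norm for independent vectors without Toeplitz structure. For an observed process with fixed short-range dependence and four moments, Wu and Pourahmadi (2009) bounded the error of $k$-banding through row sums, with a stochastic term $k/n^{1/2}$. Our first theorem extends their argument.

Unknown trends have been removed by differencing in Hall and Van Keilegom (2003), Tecuapetla-Gómez and Munk (2017), and Chan (2022). For fMRI, Zhang et al. (2023) developed a different test that avoids inverting the covariance estimate. To our knowledge, the minimax problem posed by Guo and Zhang has remained open.

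We solve it for both classes. Let $\alpha$ be the decay exponent of the linear coefficients and $\kappa=\max(g,\lfloor n^{1/(2\alpha)}\rfloor)$. Call the errors *well conditioned* if their normalized spectral density is bounded above and away from zero. The minimax rates are as follows.

| Error process | Range | $\mathbf R$ | $\mathbf R^{-1}$ |
|---|---|---|---|
| linear | $2\le g\le n^{1/2}$ | $\kappa g^{1/2}/n^{1/2}$ | – |
| linear, well conditioned | $2\le g\le n^{1/2}$ | $\kappa/n^{1/2}$ | $\kappa/n^{1/2}$ |
| $g$-dependent | $2\le g\le n^{1/3}$ | $g^{3/2}/n^{1/2}$ | – |
| $g$-dependent, well conditioned | $2\le g\le n^{1/3}$ | $g^{3/2}/n^{1/2}$ | $g^{3/2}\log g/n^{1/2}$ |

The two well-conditioned classes therefore have different rates, and inversion has a cost in only one of them. The cost comes from rows near the corners of $\mathbf R^{-1}$, which involve partial Fourier sums of a Wiener–Hopf factor.

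Section 2 describes the model and the estimates. Section 3 states the upper and lower bounds, Section 4 treats the choice of the banding parameter, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

We use the following notation. For a matrix, $\|A\|_\infty$ is the largest absolute row sum, $\|A\|$ is the spectral norm, and $\|A\|_F$ is the Frobenius norm. Put $z=e^{\mathrm i\lambda}$, and let $\int$ denote the average over $\lambda\in[-\pi,\pi]$. For $u=\sum_j u_jz^j$, write
$$|u|_p=\Big(\int|u|^p\Big)^{1/p},\quad |u|_W=\sum_j|u_j|,\quad \Pi_su=\sum_{|j|\le s}u_jz^j,\quad T_n(u)=(u_{i-j})_{0\le i,j<n}.$$
Primes on functions denote derivatives in $\lambda$. Positive constants $c$ and $C$ may depend on the fixed quantities in the conditions, but never on $n$, $g$, $\alpha$, or the bound $\Lambda$ introduced below. All statements are for $n$ larger than such a constant.

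## 2. Model and Method

### 2.1. Semiparametric model for single-voxel fMRI

The model of Zhang and Yu (2008) is
$$\mathbf y=\mathbf S\mathbf h+\mathbf d+\boldsymbol\epsilon. \tag{2.1}$$
Here $\mathbf S=(\mathbf S_1,\dots,\mathbf S_\ell)$, and the columns of the $n\times m$ Toeplitz matrix $\mathbf S_j$ are the $j$th stimulus sequence delayed by $0,\dots,m-1$ steps and padded with zeros. The vector $\mathbf h\in\mathbb R^{\ell m}$ contains the hemodynamic responses, and $\mathbf d=(d(t_i))_{i\le n}$ is the drift. The integers $\ell$ and $m$ are fixed. The requirement on the estimate $\widehat\Omega$ of $\mathbf R^{-1}$ in Zhang and Yu (2008) is
$$E\|\widehat\Omega-\mathbf R^{-1}\|_\infty^2\to0. \tag{2.2}$$

### 2.2. Assumptions on the error process

Let $\gamma(j)$ and $\rho(j)$ be the autocovariances and autocorrelations of the errors, and put $f=\sum_j\rho(j)z^j$. Then $\mathbf R=T_n(f)$.

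Condition A1 describes a linear process whose coefficients are bounded for $|2j|\le g$ and are $O(|2j|^{-\alpha})$ beyond. Condition B1 describes a stationary $g$-dependent process with bounded kurtosis. Condition A6 says that $M^{-1}\le f\le M$. Both $g$ and $\alpha$ may vary with $n$. Define
$$\kappa=\max\big(g,\lfloor n^{1/(2\alpha)}\rfloor\big)\ \text{ under A1},\qquad \kappa=g\ \text{ under B1}.$$

Conditions A2–A5 on the design and drift are always assumed, and $\mathbf h$ is arbitrary. For $\Lambda\in[2,\infty]$, let $\mathcal A(g,\alpha,\Lambda)$ be the class of models satisfying A1 and $f\le\Lambda$. Let $\mathcal B(g)$ be the class satisfying B1. The classes $\mathcal A^+(g,\alpha)$ and $\mathcal B^+(g)$ consist of the models satisfying A6 together with A1 and B1, respectively.

### 2.3. Estimation of the error autocorrelation matrix and its inverse

Guo and Zhang take second differences at lag one and then invert a matrix whose inverse they bound by $O(g^4)$. We avoid this inversion by differencing at a lag greater than twice the bandwidth, as in Chan (2022). Let $K$ be the smallest power of two with $K\ge n^{1/2}$. Put $L=2K+1$ and $N=n-L$.

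**Step I.** As in Guo and Zhang (2015), let $\mathbf D_1$ be the first-difference matrix, and let $\widehat{\mathbf h}$ be the least-squares coefficient of $\mathbf D_1\mathbf y$ on $\mathbf D_1\mathbf S$. Set $\widehat{\mathbf h}=0$ if this coefficient is not unique.

**Step II.** With $\mathbf r=\mathbf y-\mathbf S\widehat{\mathbf h}$, compute
$$\widehat e_i=\frac{r_{i+L}-r_i}{\sqrt2},\qquad \widehat\gamma(j)=\frac1N\sum_{i=1}^{N-|j|}\widehat e_i\widehat e_{i+|j|},\qquad \widehat\rho(j)=\frac{\widehat\gamma(j)}{\widehat\gamma(0)}.$$
If $\widehat\gamma(0)=0$, set $\widehat\rho(j)=\mathrm I(j=0)$. Let $\widehat f=\sum_{|j|\le K}\widehat\rho(j)z^j$. The $k$-banded estimate is
$$\widehat{\mathbf R}_k=T_n(\Pi_k\widehat f). \tag{2.3}$$

**Step III.** For the refined estimate, let $k$ be the smallest power of two with $k\ge\kappa$. Given $D\ge1$, let $\mathcal F$ be the set of real, even trigonometric polynomials $u$ of degree at most $K$ such that
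$$u_0=1,\qquad D^{-1}\le u\le D,\qquad |u'|_\infty\le Dk,\qquad \sum_{|j|>k}(|j|/k)^6u_j^2\le D^2k/n.$$
This set is compact and convex, and contains $1$. Take $p=4$ under A1 and $p=2$ under B1, and define
$$|u|_*=\max_{r\ge0:\,2^rk\le K}2^{-r}|\Pi_{2^rk}u|_p .$$
Let $\widehat f_*$ minimize $|u-\widehat f|_*$ over $\mathcal F$, with ties broken by the smallest $|u|_2$. Set
$$\widehat{\mathbf R}_*=T_n(\widehat f_*). \tag{2.4}$$
This is always a positive-definite correlation matrix.

## 3. Theoretical Results

We begin with the banded estimate.

**Theorem 1.** *Suppose $g^2\le n$ and $\kappa\le k\le K$. Then*
$$\sup_{\mathcal A(g,\alpha,\Lambda)}E\|\widehat{\mathbf R}_k-\mathbf R\|_\infty^2\le \frac{C\min(\Lambda,g)\,k^2}{n},\qquad \sup_{\mathcal B(g)}E\|\widehat{\mathbf R}_k-\mathbf R\|_\infty^2\le \frac{Cgk^2}{n}.$$

**Remark 1.** Take $k=\kappa$. The rate $g^7/n^{1/2}$ of Guo and Zhang (2015, Theorem 1) becomes $g^{3/2}/n^{1/2}$ under B1, and also under A1 if $n<(g+1)^{2\alpha}$. Their tail condition $n=o(g^{8+2\alpha}+2^\alpha)$ implies $\kappa\le3g^2$ for large $n$. Hence the new rate is at most of order $g^{5/2}/n^{1/2}$ throughout the range of their theorem, and it holds in mean square.

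**Theorem 2.** *Suppose $g^2\le n$. There is a constant $D_0$ such that, for each fixed $D\ge D_0$,*
$$\sup_{\mathcal A^+(g,\alpha)}E\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty^2\le\frac{C\kappa^2}{n},\qquad \sup_{\mathcal B^+(g)}E\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty^2\le\frac{Cg^3\log^2(2g)}{n},$$
*where $C$ may depend on $D$. Over the same classes, $E\|\widehat{\mathbf R}_*-\mathbf R\|_\infty^2$ is at most $C\kappa^2/n$ and $Cg^3/n$, respectively.*

These rates cannot be improved, even if the errors are observed directly. We say that $a_n$ is a *lower rate* for a matrix parameter $\Theta$ over a class $\mathcal P$ if
$$\inf_{\widehat\Theta}\sup_{\mathcal P}\mathrm P(\|\widehat\Theta-\Theta\|_\infty\ge ca_n)\ge1/8,$$
where the infimum is over all estimates.

**Theorem 3.** *Let $g\ge2$.*

1. *If $g^2\le n$, then $\kappa\{\min(\Lambda,g)/n\}^{1/2}$ is a lower rate for $\mathbf R$ over $\mathcal A(g,\alpha,\Lambda)$.*
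2. *If $g^2\le n$, then $\kappa/n^{1/2}$ is a lower rate for both $\mathbf R$ and $\mathbf R^{-1}$ over $\mathcal A^+(g,\alpha)$.*
3. *If $g^3\le n$, then over $\mathcal B^+(g)$, $g^{3/2}/n^{1/2}$ is a lower rate for $\mathbf R$, and $g^{3/2}\log g/n^{1/2}$ is a lower rate for $\mathbf R^{-1}$.*

Theorems 1–3 give the table in Section 1. The classes increase with $g$, and $\kappa\le\max(g,n^{1/8})$, so they also give exact consistency thresholds.

**Corollary 1.** *Uniformly consistent estimation of $\mathbf R$ under the $L_\infty$ norm is possible over $\mathcal A(g,\alpha,\infty)$, $\mathcal B(g)$, or $\mathcal B^+(g)$ if and only if $g^3=o(n)$. Some estimate satisfies (2.2) uniformly over $\mathcal A^+(g,\alpha)$ if and only if $g^2=o(n)$, and uniformly over $\mathcal B^+(g)$ if and only if $g^3\log^2g=o(n)$.*

**Remark 2.** The proofs for the inverse in Guo and Zhang (2015) treat boundedness of $\|\mathbf R^{-1}\|_\infty$ as a consequence of the eigenvalue bounds. For diverging $g$ it is an additional assumption: the Gaussian moving average in the proof of Theorem 3(3) satisfies A6 and has $\|\mathbf R^{-1}\|_\infty\ge c\log g$. Theorem 2 does not need this assumption.

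The next result shows that a sharper analysis of their estimate $\widehat{\mathbf R}_{\rm GZ}$, with banding parameter $g$, could not give the rates above.

**Proposition 1.** *Let the errors be independent $N(0,1)$, and let $\mathbf d=0$. For fixed $g$, $n^{1/2}\|\widehat{\mathbf R}_{\rm GZ}-\mathbf R\|_\infty$ converges in distribution to a variable $X_g$. As $g\to\infty$, $X_g/g^2$ converges in distribution to $\frac23|N(0,2)|$.*

## 4. Data-driven Choice of the Banding Parameter

We use a rule in the spirit of Lepski (1991). For $k=2,4,\dots,K$, put $\mathcal E_k=\sum_{k/2<j\le k}\widehat\rho(j)^2$. Given a penalty $\omega$, let $\widehat k$ be the largest such $k$ with $\mathcal E_k>k\omega(k)/n$. Set $\widehat k=1$ if there is none.

**Proposition 2.** *Suppose $g^2\le n$.*

1. *Take $\omega(k)=k$. Under A1 or B1, $\|\widehat{\mathbf R}_{\widehat k}-\mathbf R\|_\infty=O_P(\kappa^{3/2}/n^{1/2})$. Under B1 and A6 with $g^3=o(n)$, $\widehat{\mathbf R}_{\widehat k}$ is positive definite with probability tending to one, and*
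$$\|\widehat{\mathbf R}_{\widehat k}^{-1}-\mathbf R^{-1}\|_\infty=O_P\{g^{3/2}\log(2g)/n^{1/2}\}.$$
2. *Take $\omega(k)=\log^2(2k)$. Under A1 and A6, $\|\widehat{\mathbf R}_{\widehat k}-\mathbf R\|_\infty=O_P\{\kappa\log(2\kappa)/n^{1/2}\}$.*

For $g$-dependent errors, the first rule attains the optimal rates in probability without knowledge of $g$ and without Step III.

## 5. Discussion

For well-conditioned errors, the range in which (2.2) can be guaranteed grows from below $n^{1/14}$ to $g=o(n^{1/2})$ for linear processes, and to $g^3\log^2g=o(n)$ for $g$-dependent processes. Neither range can be enlarged.

The mean-square bounds use tuning that depends on the class. For well-conditioned linear errors, our data-driven bound loses a factor $\log(2\kappa)$, and we do not know whether this is necessary. We have not optimized constants or studied finite-sample performance.

## References

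Böttcher, A. and Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices*. Springer.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Relat. Fields* **156**, 101–143.

Cai, T. T. and Zhou, H. H. (2012). Minimax estimation of large covariance matrices under $\ell_1$-norm. *Statist. Sinica* **22**, 1319–1378.

Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* **50**, 1376–1400.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–2725.

Guo, X. and Zhang, C. (2015). Estimation of the error autocorrelation matrix in semiparametric model for fMRI data. *Statist. Sinica* **25**, 475–498.

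Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *J. Roy. Statist. Soc. B* **65**, 443–456.

Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7**, 461–476.

Klockmann, K. and Krivobokova, T. (2024). Efficient nonparametric estimation of Toeplitz covariance matrices. *Biometrika* **111**. arXiv:2303.10018.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scand. J. Statist.* **44**, 346–368.

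Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. *Statist. Sinica* **19**, 1755–1768.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* **40**, 466–493.

Zhang, C., Guo, X., Chen, M. and Du, X. (2023). Semi-parametric inference for large-scale data with temporally dependent noise. *Electron. J. Statist.* **17**, 2962–3007.

Zhang, C. and Yu, T. (2008). Semiparametric detection of significant activation for brain fMRI. *Ann. Statist.* **36**, 1693–1725.

Zygmund, A. (2002). *Trigonometric Series*, 3rd edition. Cambridge University Press.

## Appendix: Conditions and Proofs

Fix constants $C_0\ge4$ and $M\ge2$, and fix the law of the stimuli.

### Condition A

- **A1.** $\epsilon_i=\sum_{j\in\mathbb Z}\phi_jw_{i-j}$ with $\phi_0=1$. For an integer $g\ge1$ and some $\alpha>4$, $|\phi_j|\le C_0$ if $|2j|\le g$, and $|\phi_j|\le C_0|2j|^{-\alpha}$ otherwise. The $w_i$ are independent and centered, with common variance $\sigma_w^2\ge1/C_0$ and $Ew_i^4\le C_0\sigma_w^4$.
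- **A2.** The common covariance matrix of the rows of $\mathbf D_1\mathbf S$ after the first $m$ is positive definite.
- **A3.** The drift is Lipschitz with constant $C_0$.
- **A4.** The vector sequence of stimuli is independent of the errors, weakly stationary, and $g_s$-dependent for a fixed $g_s$. Its fourth moments are bounded.
- **A5.** $t_i=i/n$.
- **A6.** $M^{-1}\le f\le M$.

### Condition B

- **B1.** The errors are centered, stationary, and $g$-dependent for an integer $g\ge1$, with $\gamma(0)\ge1/C_0$ and $E\epsilon_i^4\le C_0\gamma(0)^2$.

These conditions follow those of Guo and Zhang (2015), except that A3 and B1 are weaker than theirs. Their A6 bounds the eigenvalues of $\mathbf R$, which is equivalent to ours up to constants when $g^2=o(n)$. Indeed, the eigenvalues lie in the range of $f$. Conversely, $\sum_{|j|<n}(1-|j|/n)\rho(j)z^j$ is a Rayleigh quotient of $\mathbf R$, and by Lemma 2(c) it differs from $f$ by at most $n^{-1}\sum_j|j\rho(j)|\le Cg^2/n$.

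**Notation.** For a sequence $x$, write $\widetilde x=\sum_jx_jz^j$. Put $e_i=(\epsilon_{i+L}-\epsilon_i)/\sqrt2$ for $i\le N$, and $\boldsymbol\delta=\widehat{\mathbf e}-\mathbf e$. Let $\Lambda_f=|f|_\infty\ge1$. Given $k\ge1$, define
$$[u]_p=|u|_p+k^{-1}|u'|_p .$$
Since $\sum_j(1+|j|/k)^{-2}\le3k$, the Cauchy–Schwarz inequality gives
$$|u|_\infty\le|u|_W\le(3k)^{1/2}[u]_2. \tag{A.1}$$

We use four standard facts. See Zygmund (2002) for F1 and F2, and Burkholder (1973) for F4.

- **F1.** If $u$ has degree at most $s$, then $|u'|_p\le s|u|_p$ for $1\le p\le\infty$ (Bernstein). Also $|u|_W\le(2s+1)^{1/2}|u|_2$, and hence $|u|_4^2\le(2s+1)^{1/2}|u|_2^2$.
- **F2.** Restriction of a Fourier series to an interval or half-line of frequencies is bounded on $L_p$, $1<p<\infty$, by a constant depending only on $p$ (M. Riesz).
- **F3.** If $|u|_\infty\le1$ and $|u'|_2\le s$ with $s\ge1$, every such restriction has supremum at most $C\log(2s)$. Frequencies $|j|>s^2$ contribute at most $C$ by Cauchy–Schwarz, and the logarithmic bound on the $L_1$ norm of the Dirichlet kernel handles the rest.
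- **F4.** Martingale differences $X_j$ satisfy $\{E(\sum X_j)^4\}^{1/2}\le C\sum(EX_j^4)^{1/2}$.

In Lemmas 1–3, assume A1 or B1 and $g^2\le n$. The estimates are scale invariant and $\gamma(0)\ge1/C_0$, so we may take $\gamma(0)=1$ after changing the constant in A3. Under A1 we then write $\epsilon_i=\sum_j\beta_jw_{i-j}$, where $\beta=\phi/\|\phi\|_2$ and the $w_i$ have variance one. Thus $|\beta_j|\le|\phi_j|$ and $f=|\widetilde\beta|^2$. Under either condition, $E\epsilon_i^4\le C$.

**Lemma 1.** *There is an event $G$ with $\mathrm P(G^c)\le C/n$ such that $E\{\|\widehat{\mathbf h}-\mathbf h\|_2^4\mathrm I_G\}\le C/n^2$ and $E\{\|\boldsymbol\delta\|_2^4\mathrm I_G\}\le C$.*

*Proof:* Let $G$ be the event that $(\mathbf D_1\mathbf S)^T\mathbf D_1\mathbf S$ has smallest eigenvalue at least $cn$ and $\|\mathbf S\|_F^2\le Cn$. The entries of that matrix, and $\|\mathbf S\|_F^2$, are sums of $O(n)$ finitely dependent terms with bounded variances. For suitable $c$ and $C$, A2 and Chebyshev's inequality give $\mathrm P(G^c)\le C/n$.

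Put $\mathbf v=\mathbf D_1(\mathbf d+\boldsymbol\epsilon)$. On $G$,
$$\|\widehat{\mathbf h}-\mathbf h\|_2\le Cn^{-1}\|(\mathbf D_1\mathbf S)^T\mathbf v\|_2 .$$
Each column of $\mathbf D_1\mathbf S$ is $(g_s+1)$-dependent and has at most one entry with nonzero mean. Condition on $\mathbf v$, split the column into $g_s+2$ subsequences of independent variables, and apply F4. This gives $E\|(\mathbf D_1\mathbf S)^T\mathbf v\|_2^4\le CE\|\mathbf v\|_2^4\le Cn^2$, and hence the first bound. The second follows from
$$\|\boldsymbol\delta\|_2\le\sqrt2\,\|\mathbf S\|_F\|\widehat{\mathbf h}-\mathbf h\|_2+CL/n^{1/2}.\qquad\blacksquare$$

**Lemma 2.** *The following bounds hold.*

(a) $\Lambda_f\le Cg$ *and* $|f'|_\infty\le Cg\Lambda_f$. *Under A1,* $|\widetilde\beta'|_\infty\le Cg\Lambda_f^{1/2}$.

(b) $\sum_{|j|>k}(|j|/k)^6\rho(j)^2\le C\Lambda_fk/n$ *for integers* $k\ge\kappa$.

(c) $\sum_{|j|>s}|j\rho(j)|\le C\Lambda_f^{1/2}s^{-2}$ *for integers* $s\ge g$.

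*Proof:* Under B1, $f$ has degree at most $g$, and the claims follow from F1 and $|\rho(j)|\le1$.

Under A1, take $s\ge g$ and write $\beta=b+t$, where $b_j=\beta_j\mathrm I(|2j|\le s)$. Uniformly in $\alpha>4$,
$$\sum_j(1+|j|)|t_j|\le C,\qquad \|t\|_2\le C(s+1)^{1/2-\alpha}.$$
With $s=g$, we obtain $|\widetilde\beta|_\infty\le(g+1)^{1/2}+C$ and $|\widetilde\beta'|_\infty\le g(\Lambda_f^{1/2}+C)+C$. This proves (a).

The polynomial $|\widetilde b|^2$ has degree at most $s$. Therefore
$$|f-\Pi_sf|_2\le\big|f-|\widetilde b|^2\big|_2\le(2\Lambda_f^{1/2}+C)\|t\|_2\le C\Lambda_f^{1/2}(s+1)^{1/2-\alpha}.$$
The right side is at most $C\Lambda_f^{1/2}s^{-7/2}$, and Cauchy–Schwarz on dyadic blocks gives (c). For $s\ge k\ge\kappa$, it is also at most $C(\Lambda_fk/n)^{1/2}(k/s)^{7/2}$, because $(k+1)^{-\alpha}\le n^{-1/2}$. Squaring and summing over $s=2^rk$ with weights $2^{6(r+1)}$ gives (b). ■

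**Lemma 3.** *Put $v=\Lambda_f$ under A1 and $v=g$ under B1.*

(a) $E\{\widehat\rho(j)-\rho(j)\}^2\le Cv/n$ *for* $|j|\le K$.

(b) *Under A1 and A6, there is an event $G_1$ with $\mathrm P(G_1^c)\le C/n$ such that*
$$E\{|\Pi_s(\widehat f-f)|_4^2\,\mathrm I_{G_1}\}\le Cs/n,\qquad g\le s\le K.$$

*Proof:* (a) Define $\bar\gamma$ like $\widehat\gamma$, with $\mathbf e$ in place of $\widehat{\mathbf e}$. We have
$$Ee_ie_{i+j}=\rho(j)-\{\rho(L+j)+\rho(L-j)\}/2,$$
and $L-|j|>K\ge g$. Lemma 2(a) and (c) then give
$$|E\bar\gamma(j)-\rho(j)|\le C\{|j\rho(j)|+1\}/n\le Cn^{-1/2}. \tag{A.2}$$

Under B1, $\operatorname{cov}(\epsilon_i\epsilon_{i+s},\epsilon_r\epsilon_{r+s})$ is bounded, and it vanishes unless $r-i$ is within $g$ of $0$, $s$, or $-s$. Expanding $e_ie_{i+j}$ into four products gives $\operatorname{var}\bar\gamma(j)\le Cg/n$.

Under A1, write $\mathbf e=\Psi\mathbf w$ and $\Sigma=\Psi\Psi^T=T_N\{(1-\cos L\lambda)f\}$. Then $\|\Sigma\|\le2\Lambda_f$ and $\operatorname{tr}\Sigma\le2N$. Also $\bar\gamma(j)=N^{-1}\mathbf w^T\Psi^TJ\Psi\mathbf w$ for a shift matrix $J$. Independence gives $\operatorname{var}(\mathbf w^TA\mathbf w)\le C\|A\|_F^2$, so
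$$\operatorname{var}\bar\gamma(j)\le CN^{-2}\operatorname{tr}(J^T\Sigma J\Sigma)\le CN^{-2}\|\Sigma\|\operatorname{tr}\Sigma\le C\Lambda_f/n.$$

In both cases, $|\widehat\gamma(j)-\bar\gamma(j)|\le(2\|\mathbf e\|_2\|\boldsymbol\delta\|_2+\|\boldsymbol\delta\|_2^2)/N$ and $E\|\mathbf e\|_2^4\le CN^2$. By Lemma 1,
$$E[\{\widehat\gamma(j)-\rho(j)\}^2\mathrm I_G]\le Cv/n. \tag{A.3}$$
Since $|\widehat\rho(j)|\le1$,
$$|\widehat\rho(j)-\rho(j)|\le\min\{2,\ |\widehat\gamma(j)-\rho(j)|+|\widehat\gamma(0)-1|\}.$$
This proves (a).

(b) Let $G_1=G\cap\{\widehat\gamma(0)\ge1/2\}$. By (A.3), $\mathrm P(G_1^c)\le C/n$. Let $H_\lambda$ be the $N\times N$ matrix with entries $\cos\{(i-j)\lambda\}\mathrm I(|i-j|\le s)$. Define
$$\bar u=N^{-1}\mathbf e^TH_\lambda\mathbf e=\sum_{|j|\le s}\bar\gamma(j)z^j,\qquad \widehat u=N^{-1}\widehat{\mathbf e}^TH_\lambda\widehat{\mathbf e}=\widehat\gamma(0)\Pi_s\widehat f .$$
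We split $\widehat u-\Pi_sf$ into four parts.

*Bias.* By (A.2), F1, and $|f|_2\le M$, we have $|E\bar u-\Pi_sf|_4^2\le Cs^{5/2}/n^2\le Cs/n$.

*Off-diagonal part.* Write $\bar u=\mathbf w^TA_\lambda\mathbf w$ with $A_\lambda=N^{-1}\Psi^TH_\lambda\Psi$. Then
$$\|A_\lambda\|_F^2\le N^{-2}\|\Sigma\|^2\|H_\lambda\|_F^2\le Cs/n .$$
Let $U_1=2\sum_jw_j\sum_{i<j}A_\lambda(i,j)w_i$. Applying F4 to the outer sum and then to the inner sum gives $EU_1(\lambda)^4\le C(s/n)^2$. Hence $E|U_1|_4^2\le Cs/n$.

*Diagonal part.* If $\psi_j$ is the $j$th column of $\Psi$, this part is
$$U_2=N^{-1}\sum_j(w_j^2-1)\,\Pi_s(|\widetilde\psi_j|^2).$$
Each $\widetilde\psi_j$ is a combination of two shifted interval restrictions of $\widetilde\beta$. By F3 and Lemma 2(a), $|\widetilde\psi_j|_\infty\le C\log(2g)$. Since $\sum_j|\widetilde\psi_j|_2^2=\operatorname{tr}\Sigma$, F1 gives
$$E|U_2|_4^2\le Cs^{1/2}N^{-2}\sum_j|\widetilde\psi_j|_4^4\le Cs^{1/2}\log^2(2g)/n\le Cs/n .$$

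*Effect of the mean.* Pointwise in $\lambda$,
$$|\widehat u-\bar u|\le N^{-1}\{2\|\boldsymbol\delta\|_2\|H_\lambda\mathbf e\|_2+(2s+1)\|\boldsymbol\delta\|_2^2\}.$$
Every coordinate of $H_\lambda\mathbf e$ is a linear form in $\mathbf w$ with variance at most $Cs$. By F4, $E\|H_\lambda\mathbf e\|_2^4\le C(Ns)^2$. Cauchy–Schwarz and Lemma 1 now give $E\{|\widehat u-\bar u|_4^2\mathrm I_G\}\le Cs/n$.

Finally, on $G_1$,
$$|\Pi_s(\widehat f-f)|_4\le2|\widehat u-\Pi_sf|_4+2|\widehat\gamma(0)-1|\,|\Pi_sf|_4 .$$
The last term is controlled by F2 and (A.3). ■

The next lemma is deterministic. It combines the classical Wiener–Hopf inversion formula (Böttcher and Silbermann (1999)) with a commutator argument of the kind used by Jaffard (1990).

**Lemma 4.** *Let $k$ be an integer with $1\le k\le K$. Let $f$ and $f_1$ be even periodic functions with values in $[D^{-1},D]$ and Lipschitz constant at most $Dk$. Put $\Delta=f_1-f$. With $C$ depending only on $D$,*
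$$\|T_n(f_1)^{-1}-T_n(f)^{-1}\|_\infty\le Ck^{1/2}[\Delta]_{12/5}. \tag{A.4}$$
*If $f$ has degree at most $k$, then also*
$$\|T_n(f_1)^{-1}-T_n(f)^{-1}\|_\infty\le Ck^{1/2}\log(2k)[\Delta]_2. \tag{A.5}$$

*Proof:* Both inverses are symmetric and invariant under reversal of the indices. It therefore suffices to bound the $L_1$ norms of the columns with index $i\le(n-1)/2$. Let $\iota_i$ be the $i$th unit vector.

*Factorization.* Define
$$b=\exp\Big\{\tfrac12(\log f)_0+\sum_{j\ge1}(\log f)_jz^j\Big\},\qquad a=1/b.$$
Both functions have real, summable coefficients supported on $j\ge0$, and $|b|^2=f$. The Toeplitz operator on $\{0,1,\dots\}$ factors as $T(f)=T(\bar b)T(b)$. Hence $T(f)^{-1}=T(a)T(\bar a)$, and its $i$th column $v_i$ satisfies
$$\widetilde v_i=z^iV_i,\qquad V_i=a\,\overline{\Pi_ia}.$$

We have $|a|_\infty\le C$ and $a'=-a\sum_{j\ge1}(f'/f)_jz^j$, so $|a'|_{24}\le Ck$ by F2. A second use of F2, with Hölder's inequality, gives $[V_i]_{12}\le C$.

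If $f$ has degree at most $k$, so does $b=f\bar a$. Then $|a'|_\infty\le Ck$ and $|a''|_\infty\le Ck^2$ by F1. Applying F3 to $a$ and $a'/k$ gives $[V_i]_\infty\le C\log(2k)$.

*Finite section.* Split $v_i=v_i^-+v_i^+$ into coordinates $j<n$ and $j\ge n$. Since $j-i\ge n/2$ in the second part, $\|v_i^+\|_2\le2|V_i'|_2/n\le Ck/n$. The vector $\iota_i-T_n(f)v_i^-$ consists of the first $n$ coordinates of $T(f)v_i^+$. Extending finite vectors by zero, we obtain
$$T_n(f)^{-1}\iota_i=v_i+r_i,\qquad \|r_i\|_2\le Ck/n. \tag{A.6}$$

*Localization.* Let $X=\operatorname{diag}(j-i)$ and
$$\|x\|_{(i)}=\|x\|_2+k^{-1}\|Xx\|_2=[z^{-i}\widetilde x]_2 .$$
Write $A=T_n(f_1)$. The commutator $XA-AX=T_n(-\mathrm if_1')$ has norm at most $Dk$. Thus $\|XA^{-1}-A^{-1}X\|\le D^3k$, and
$$\|A^{-1}x\|_{(i)}\le(D+D^3)\|x\|_{(i)} .$$

The column to be bounded is $-A^{-1}T_n(\Delta)T_n(f)^{-1}\iota_i$. Substitute (A.6). Use (A.1) and the weighted norm for the $v_i$ term, and use $\|x\|_1\le n^{1/2}\|x\|_2$ for the $r_i$ term. The $L_1$ norm of the column is then at most
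$$Ck^{1/2}[\Delta V_i]_2+Cn^{1/2}|\Delta|_\infty\,k/n\le Ck^{1/2}\big([\Delta V_i]_2+[\Delta]_2\big).$$
By the product rule and Hölder's inequality, $[\Delta V_i]_2$ is at most both $[\Delta]_{12/5}[V_i]_{12}$ and $[\Delta]_2[V_i]_\infty$. This proves (A.4) and (A.5). ■

**Proof of Theorem 1.** We have
$$\|\widehat{\mathbf R}_k-\mathbf R\|_\infty\le\sum_{|j|\le k}|\widehat\rho(j)-\rho(j)|+\sum_{|j|>k}|\rho(j)| .$$
The first sum has second moment at most $Cvk^2/n$ by Lemma 3(a). The second vanishes under B1. Under A1, its square is at most $C\Lambda_fk^2/n$ by Lemma 2(b) and Cauchy–Schwarz. Finally, $\Lambda_f\le C\min(\Lambda,g)$. ■

**Proof of Theorem 2.** Put $\sigma=(k/n)^{1/2}$. By Lemma 2, $[f-\Pi_Kf]_\infty\le C/n$. For $D_0$ large enough, the same lemma shows that $\Pi_Kf\in\mathcal F$ and that $f$ meets the assumptions of Lemma 4. Let
$$Z=|\widehat f-\Pi_Kf|_*,\qquad \Delta=\widehat f_*-\Pi_Kf .$$
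The definition of $\widehat f_*$ gives $|\Delta|_*\le2Z$.

Under A1, Lemma 3(b) yields
$$E(Z^2\mathrm I_{G_1})\le C\sum_{r\ge0}4^{-r}2^rk/n\le C\sigma^2 .$$
Decompose $\Delta$ into $\Delta^{(0)}=\Pi_k\Delta$ and $\Delta^{(r)}=(\Pi_{2^rk}-\Pi_{2^{r-1}k})\Delta$ for $r\ge1$. Then $|\Delta^{(r)}|_4\le3\cdot2^rZ$. For $r\ge1$, the last constraint in $\mathcal F$ gives $|\Delta^{(r)}|_2\le C2^{-3r}\sigma$. By Hölder's inequality,
$$|\Delta^{(r)}|_{12/5}\le|\Delta^{(r)}|_2^{2/3}|\Delta^{(r)}|_4^{1/3}\le C2^{-5r/3}(\sigma+Z).$$
The final bound also holds for $r=0$. By F1,
$$[\Delta]_{12/5}\le\sum_{r\ge0}(1+2^r)|\Delta^{(r)}|_{12/5}\le C(\sigma+Z).$$
On $G_1^c$ we still have $[\Delta]_{12/5}\le3D$. Hence $E[\widehat f_*-f]_{12/5}^2\le Ck/n$. Since $k<2\kappa$, (A.4) gives the bound for the inverse.

Under B1, $f=\Pi_kf$, and Lemma 3(a) gives $EZ^2\le Cgk/n$. By F1 and the last constraint in $\mathcal F$,
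$$[\Delta]_2\le2|\Pi_k\Delta|_2+[\Delta-\Pi_k\Delta]_2\le4Z+2D\sigma .$$
Now apply (A.5), with $k<2g$.

In both cases, the bound for $\widehat{\mathbf R}_*$ follows from (A.1). ■

**Proof of Theorem 3.** Take $\mathbf h=0$ and $\mathbf d=0$, so that $\mathbf y=\boldsymbol\epsilon$ and the stimuli carry no information. For an integer $\nu\ge1$, let
$$F=\sum_{|j|<\nu}(1-|j|/\nu)z^j$$
be the Fejér kernel. It satisfies $0\le F\le F(0)=\nu$ and $\int F=1$, so $\int F^2\le\nu$.

*Parts 1 and 2: construction.* Take
$$\nu=\max\{1,\lfloor\min(\Lambda,g)/20\rfloor\},\qquad s=6\nu-5,\qquad q=\big\lfloor\{\kappa/2-2(\nu-1)\}/s\big\rfloor .$$
Then $\kappa/(30\nu)\le q\le\kappa/(2\nu)$. Put $\eta=c_1n^{-1/2}$ with $c_1\le1/20$, so that $4\eta q\nu^{1/2}\le0.1$. For $\theta\in\{-1,1\}^q$, define
$$B=1+\frac{F-1}{2\nu^{1/2}},\qquad Q=\frac{F^2}{\nu},\qquad U_\theta=\sum_{r=1}^q\theta_r(z^{rs}+z^{-rs}),\qquad \Phi_\theta=B+\eta QU_\theta .$$
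Let the errors be the moving average with the coefficients of $\Phi_\theta$ and standard normal innovations.

The coefficient supports of $B$ and of the $2q$ translates of $Q$ are disjoint. The central coefficient is $1$, and the other coefficients of $B$ are at most $1/2$ and lie in $|2j|\le g$. All remaining coefficients lie in $|2j|\le\kappa$ and have modulus at most $n^{-1/2}$. Since $n^{-1/2}\le|2j|^{-\alpha}$ for $g<|2j|\le\kappa$, A1 holds.

We have $B\ge\max\{1/2,F/(2\nu^{1/2})\}$, and therefore
$$Q/B\le2F/\nu^{1/2}\le2\nu^{1/2},\qquad 0.9B\le\Phi_\theta\le1.1B. \tag{A.7}$$
By disjointness, $\Gamma=|\Phi_\theta|_2^2$ does not depend on $\theta$. Since $|B|_2^2\le5/4$, we have $1\le\Gamma\le2$. Put $f_\theta=\Phi_\theta^2/\Gamma$. By (A.7), $f_\theta\le2\nu\le\Lambda$ if $\nu\ge2$, and $1/2\le f_\theta\le2$ if $\nu=1$.

*Separation.* Suppose $\theta$ and $\vartheta$ differ in $H$ coordinates. Then
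$$\Gamma(f_\theta-f_\vartheta)=2\eta BQ(U_\theta-U_\vartheta)+\eta^2Q^2(U_\theta-U_\vartheta)(U_\theta+U_\vartheta).$$
The coefficients of $BQ$ are nonnegative, with sum at least $\nu^{3/2}/2$. Its translates by multiples of $s$ have disjoint supports. Hence the first term has $|\cdot|_W$ norm at least $4\eta\nu^{3/2}H$. The second has norm at most $16\eta^2\nu^2qH\le0.4\eta\nu^{3/2}H$. A middle row of $\mathbf R_\theta$ contains all coefficients of $f_\theta$, so
$$\|\mathbf R_\theta-\mathbf R_\vartheta\|_\infty\ge\eta\nu^{3/2}H. \tag{A.8}$$

*Divergence.* As in Cai, Ren, and Zhou (2013), we pass to a circulant model. Run the moving average on the cycle of length $2n$. Its first $n$ coordinates have the original law, and its covariance eigenvalues are $\Phi_\theta(\lambda_j)^2$, where $\lambda_j=\pi j/n$.

For $H=1$, (A.7) shows that the eigenvalue ratios $x_j$ lie in $[1/2,2]$ and satisfy $|x_j-1|\le C\eta F(\lambda_j)/\nu^{1/2}$. The Kullback–Leibler divergence is thus at most
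$$\frac12\sum_{j=0}^{2n-1}(x_j-1-\log x_j)\le\frac{C\eta^2}{\nu}\sum_{j=0}^{2n-1}F(\lambda_j)^2=\frac{2Cn\eta^2}{\nu}\int F^2\le Cc_1^2 .$$
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then says that every estimate of $\theta$ has expected Hamming error at least $q/4$ for some $\theta$. That error is at most $q$, so it is at least $q/8$ with probability at least $1/8$.

Given an estimate of $\mathbf R$, estimate $\theta$ by choosing the nearest $\mathbf R_\theta$. Then (A.8) proves part 1, since $q\eta\nu^{3/2}\ge c\kappa\{\min(\Lambda,g)/n\}^{1/2}$.

For part 2, take $\Lambda=2$, so that $\nu=1$ and A6 holds. Here $\|\mathbf R_\theta\|_\infty\le(1+2\eta q)^2\le2$. Consequently
$$\|\mathbf R_\theta-\mathbf R_\vartheta\|_\infty\le4\|\mathbf R_\theta^{-1}-\mathbf R_\vartheta^{-1}\|_\infty,$$
and the same argument applies to both matrices.

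*Part 3: construction.* If $\alpha$ is so large that $\kappa=g$, the models in part 2 belong to $\mathcal B^+(g)$. This settles the case of $g$ below any fixed constant. We may therefore suppose that $\nu=\lfloor g/2\rfloor$ is large.

We combine Fejér's polynomial (Zygmund (2002), Chapter VIII) with a rare-event alternative, a device familiar from heavy-tailed mean estimation (Devroye et al. (2016)). The polynomial is
$$Y=\sum_{j=1}^{\nu-1}\frac{z^{\nu-j}-z^{\nu+j}}{j},$$
and it satisfies $|Y|_\infty\le4$. Put $b=1-c_2Y$, $p_0=|b|^2$, and $\Gamma=\int p_0\ge1$.

Under $\mathrm P_0$, the errors are the Gaussian moving average with the coefficients of $b$ and unit innovation variance. Under $\mathrm P_1$, add the independent process $\zeta_i=\sum_{j=0}^{\nu-1}W_{i-j}$. Here the $W_j$ are independent, take each of the values $\pm(n/\nu)^{1/4}$ with probability $c_3/(2n)$, and are zero otherwise.

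The variance of $\zeta_i$ is $\tau=c_3(\nu/n)^{1/2}$. Under $\mathrm P_1$,
$$\sum_j\gamma(j)z^j=p_1:=p_0+\tau F,\qquad E\epsilon_i^4\le3(\Gamma+\tau)^2+c_3 .$$
Because $g^3\le n$, we have $\tau F\le c_3$. For small $c_2$ and $c_3\le1/4$, both $p_0$ and $p_1$ lie in $[3/4,3/2]$. Both models therefore belong to $\mathcal B^+(g)$.

The two samples can be coupled to agree unless one of $n+\nu-1$ variables $W_j$ is nonzero. Their total variation distance is thus at most $1/2$. Under one of the two laws, any estimate must err by at least half the parameter separation with probability at least $1/4$.

*Separation.* We have $f_0=p_0/\Gamma$ and $f_1-f_0=\tau(F-f_0)/(\Gamma+\tau)$. Evaluating at $\lambda=0$ gives
$$\|\mathbf R_1-\mathbf R_0\|_\infty=|f_1-f_0|_W\ge\tau(\nu-2)/2\ge cg^{3/2}/n^{1/2}.$$

For the inverses, direct calculation gives
$$T_n(p_1)(\mathbf R_0^{-1}-\mathbf R_1^{-1})=\tau\{\Gamma\,T_n(F)T_n(p_0)^{-1}-\mathbf I_n\}.$$
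Let $x$ be the vector with $\widetilde x=z^\nu F$. Then $x_\nu=1$, and every entry of $T_n(p_1)x$ has modulus at most $\int p_1F\le2$. Multiplying the identity by $x^T$ on the left and $\iota_\nu$ on the right gives
$$2\|\mathbf R_0^{-1}-\mathbf R_1^{-1}\|_\infty\ge\tau|\Gamma J-1|,\qquad J=x^TT_n(F)T_n(p_0)^{-1}\iota_\nu . \tag{A.9}$$

As a polynomial in $z$, $b$ has constant term one and no zeros in the closed unit disc. It is therefore the factor of $p_0$ used in Lemma 4. By (A.6), with $k=2\nu$, and the bound $|F^2|_2\le\nu^{3/2}$,
$$J=\int F^2V_\nu+O(\nu^{5/2}/n)=\int F^2V_\nu+O(1).$$
Now $a=1+c_2Y+c_2^2Y^2/b$. By F1 and F3, $|\Pi_\nu(Y^2/b)|_\infty\le C\log\nu$. Also $|\Pi_\nu Y|_\infty\le1+\log\nu$. Hence, uniformly in $\lambda$,
$$V_\nu=c_2\overline{\Pi_\nu Y}+O(1+c_2^2\log\nu),$$
with an absolute implied constant.

For $0\le r\le\nu$, we have $(F^2)_r=\sum_jF_jF_{r-j}\ge\nu/64$, since each term with $|j-r/2|\le\nu/4$ is at least $1/16$. It follows that
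$$\int F^2\,\overline{\Pi_\nu Y}=\sum_{j=1}^{\nu-1}\frac{(F^2)_{\nu-j}}{j}\ge\frac{\nu\log\nu}{64}.$$
Thus $J\ge(c_2/64-Cc_2^2)\nu\log\nu-C\nu$. Fixing $c_2$ small and then taking $\nu$ large gives $J\ge c\nu\log\nu$. By (A.9), the inverses are separated by at least $cg^{3/2}\log g/n^{1/2}$, which proves part 3.

The entries of $T_n(F)x$ are at most $\nu$ in modulus. Hence $\|\mathbf R_0^{-1}\|_\infty\ge J/\nu\ge c\log g$, as stated in Remark 2. ■

**Proof of Proposition 1.** Extend the autocovariance estimate $\widehat\gamma_{\rm GZ}$ evenly, and by zero for $|j|>g$. Equation (2.9) of Guo and Zhang (2015) says that, for $|j|\le g$, its fourth central difference equals the sample autocovariance of the twice-differenced residuals.

Let $\gamma^\circ$ be the sample autocovariance of $\boldsymbol\epsilon$. For fixed $g$, its fourth central difference equals the same quantity up to $O_P(1/n)$. This is because the edge terms are $O_P(1/n)$, while $\widehat{\mathbf h}-\mathbf h$ and the sample cross-covariances of stimuli and errors are each $O_P(n^{-1/2})$.

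An even sequence with zero fourth difference has the form $a_0+a_1j^2$. Thus $\gamma^\circ-\widehat\gamma_{\rm GZ}$ has this form on $|j|\le g+2$, up to $O_P(1/n)$. Its coefficients are determined by the values $\gamma^\circ(g+1)$ and $\gamma^\circ(g+2)$. Since $\gamma^\circ(0)\to1$ in probability and $n^{1/2}\gamma^\circ(j)$, $1\le j\le g+2$, converge jointly to independent standard normals $Z_j$, the limit is
$$X_g=2\sum_{j=1}^g\Big|Z_j-Z_{g+1}+(Z_{g+2}-Z_{g+1})\frac{(g+1)^2-j^2}{2g+3}\Big| .$$
As $g\to\infty$, this equals $\frac23g^2|Z_{g+2}-Z_{g+1}|+O_P(g)$. ■

**Proof of Proposition 2.** By Lemmas 2(b) and 3(a), $E\mathcal E_k\le Cvk/n$ for $2\kappa\le k\le K$. Here $v\le C\kappa$ in part 1 and $v\le C$ in part 2.

Fix $A\ge2$. Let $k_A$ be the smaller of $K$ and the least power of two that is at least $A\kappa$. Markov's inequality, summed over powers of two, gives
$$\mathrm P(\widehat k>k_A)\le\sum_{k_A<k\le K}Cv/\omega(k)\le C/\log A .$$
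On $\{\widehat k\le k_A\}$, again summing over powers of two,
$$\|\widehat{\mathbf R}_{\widehat k}-\widehat{\mathbf R}_{k_A}\|_\infty\le2\sum_{\widehat k<k\le k_A}(k\mathcal E_k)^{1/2}\le Ck_A\{\omega(k_A)/n\}^{1/2}.$$
Since $A$ is arbitrary, Theorem 1 with $k=k_A$ gives both bounds for $\mathbf R$.

For the inverse in part 1, work on the same event. The polynomial $\Delta=\Pi_{\widehat k}\widehat f-f$ has degree at most $k_A$, and
$$|\Delta|_2\le|\Pi_{k_A}(\widehat f-f)|_2+Ck_A/n^{1/2}=O_P(g/n^{1/2}).$$
By F1, $[\Delta]_2\le2|\Delta|_2$ at scale $k_A$, and $|\Delta|_\infty=O_P(g^{3/2}/n^{1/2})=o_P(1)$. Outside a further event of vanishing probability, $\Pi_{\widehat k}\widehat f$ therefore lies in $[1/(2M),2M]$. This gives positive definiteness. By F1, Lemma 4 applies with $D=2M$ and $k=k_A$, and (A.5) gives the stated rate. ■
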